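# Overlapping Tomography with Few Entangled Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Determining the state of $k$ qubits takes $3^k$ product measurement settings, or $2^k+1$ entangled ones. We ask whether fewer settings suffice when the $k$ qubits are part of an $n$-qubit system whose state is completely unknown. We show that 33 fixed orthonormal bases determine the $k$-qubit marginal of *every* state, for every $k$, once $n$ is of order $k^3$. For overlapping tomography, all length-$k$ segments of a long chain can be determined with $O(k^2)$ settings rather than $3^k$. For qudits of dimension $q=2^t$, all $k$-body marginals can be determined with $(O(\log^2 q))^k$ settings rather than $(q+1)^k$. We also prove a general law: on any number of qubits, the number of settings needed for a set of observables equals, up to a universal factor and rounding, its tensor rank divided by the Hilbert space dimension. For instance, half of a $2k$-qubit system requires $2^{(\omega-2)k+o(k)}$ settings, where $\omega$ is the exponent of matrix multiplication.

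## I. Introduction

Much of what can be learned about a large quantum system is contained in its few-body marginals. Cotler and Wilczek [1] showed that these can be measured in parallel, using perfect hash families to share data among overlapping subsystems (see also [2]). Since reconfiguring an apparatus often costs more than repeating a run, later work has sought to minimize the number of distinct *settings* [3–5]. For product measurements the answer is known. All $k$-qubit marginals can be obtained from $3^k$ settings, whatever the system size, and this is optimal [4]. For qudits of dimension $q$, at least $(q+1)^k$ product settings are needed [5].

What if the measurement bases may be entangled? Mutually unbiased bases determine $k$ isolated qubits with $2^k+1$ settings, which is optimal [6]. One can do better for states promised to be pure [7], and one setting is enough given ancillas in a known state [8,9]. Overlapping tomography offers neither resource. The remaining $n-k$ qubits are as unknown as the subsystem, and may be entangled with it. Including them in a measurement brings in more unknown parameters than outcomes, so $2^k+1$ looks like the natural limit.

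In fact the unknown qubits remove the dependence on $k$ altogether. Let $s(n,k)$ be the least number of orthonormal bases of $n$ qubits whose outcome probabilities determine the marginal of the first $k$ qubits, for every state. Throughout, $C$ denotes an absolute constant.

**Result 1 (one subsystem).** For all $n\ge k\ge1$,
$$
s(n,k)\le Ck\,2^{Ck^2/n},\qquad\text{and}\qquad s(n,k)\le 33\quad\text{if } n\ge Ck^3. \tag{1}
$$

**Result 2 (overlapping subsystems).**

(a) Let $n\ge34k^2$, and consider a family of $k$-qubit subsystems in which each qubit occurs at most $\Delta$ times. Then $Ck^2\Delta$ settings determine all of their marginals.

(b) For $n\ge Ckt$ qudits of dimension $q=2^t$, all $\binom nk$ of the $k$-body marginals are determined by $(Ct^2)^k$ settings.

**Result 3 (arbitrary observables).** Let $V$ be a real space of Hermitian $D\times D$ matrices, with $D$ even. Let $s(V)$ be the least number of bases which determine their expectation values, and let $R(V)$ be the tensor rank of $V$. Then
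$$
R(V)/D\;\le\;s(V)\;\le\;C\,\lceil R(V)/D\rceil. \tag{2}
$$

The protocols of Results 1 and 2(a) need $e^{O(k)}$ repetitions, times a logarithm of the number of subsystems. This is the same form of scaling as in [1].

The closest earlier work is by Huang, Yang and Zhou [10], who study $s(V)$ and find it for several few-qubit examples. They give a criterion for $s(V)\ge3$ and a bound which improves dimension counting by at most one setting, and they ask for tighter general bounds. Result 3 supplies these up to a constant factor. We know of no earlier bound on $s(n,k)$ below $2^k+1$.

We first review how settings are counted, and then use a probabilistic argument to embed a subsystem's observables in a commuting family. We turn this into protocols for one subsystem, overlapping subsystems, and arbitrary observables, and close with practical considerations and open problems.

## II. Review of Measurement Settings

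A setting is an orthonormal basis of the whole Hilbert space $\mathbb C^D$, that is, a fixed unitary followed by a complete readout. No ancillas are added and no qubits are reset.

We say that $m$ settings *cover* an observable $O$ if
$$
O=O_1+\cdots+O_m, \tag{3}
$$
where $O_j$ is Hermitian and diagonal in the $j$th basis. The outcome probabilities then determine $\operatorname{tr}(O\rho)$ for every $\rho$.

The converse also holds. If $O$ is not covered, some Hermitian $H$ is orthogonal to all the measured projectors but not to $O$. It is traceless, so for small $\eta$ the operators $\mathbf 1/D\pm\eta H$ are states. They have identical statistics and different expectation values of $O$.

Thus $s(V)$ is the least number of settings covering $V$. Any commuting family of observables is covered by one setting.

The usual benchmarks follow by projecting Eq. (3) onto operators supported on the subsystem. A product basis contributes at most one dimension to the $3^k$-dimensional space of Pauli strings of weight $k$. A basis which factorizes between the subsystem and the rest contributes at most $2^k-1$ of the $4^k-1$ traceless dimensions, and so does any stabilizer basis of all $n$ qubits. To go below $2^k+1$, we must therefore entangle the subsystem with its surroundings and use non-Clifford operations.

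Two settings are never enough [10]. The form $\operatorname{tr}([X,Y]Z)$ vanishes whenever two of its arguments commute, so it vanishes on the sum of two commuting spaces. It does not vanish on $\sigma^x,\sigma^y,\sigma^z$. Hence $s(n,k)\ge3$.

## III. Probabilistic Argument

Write $d=2^k$. A *dilation* on $\nu$ qubits consists of two things:

- a real-linear map $x\mapsto A(x)$ from $k$-qubit observables to mutually commuting $\nu$-qubit observables;
- two isometries $E_\pm:\mathbb C^d\otimes\mathbb C^N\to(\mathbb C^2)^{\otimes\nu}$ such that

$$
E_+^\dagger E_-=0,\qquad E_+^\dagger A(x)E_-=x\otimes\mathbf 1_N\quad\text{for all }x. \tag{4}
$$

Its *density* is $dN/2^\nu\le1/2$. Its *norm* $\|A\|$ is the largest value of $\|A(P)\|$ over Pauli strings $P$. By restricting $E_\pm$ we can round $N$ down to a power of two, so that the density is $1/b$ with $b$ a power of two. Section IV converts such a dilation into $4b+1$ settings.

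A Naimark dilation of the usual kind works for one prescribed ancilla state, and its density is exponentially small in $k$. We need Eq. (4) to hold on a substantial fraction of the space. To achieve this we borrow two devices. One is restriction to words of fixed weight, as in fast matrix multiplication [11,12]. The other is isolation of a unique solution by random thinning [13].

### One site

A *site* consists of a data qubit and a register $\mathbb C^4\otimes\mathbb C^2$, so four qubits in all. For $\alpha=0,1,2,3$, set
$$
a(\sigma^\alpha)=4\,\sigma^\alpha\otimes|\alpha\rangle\langle\alpha|\otimes\sigma^x.
$$
These four operators commute, since their supports are orthogonal.

Let $|u\rangle=\frac12\sum_\alpha|\alpha\rangle$. Call $|u\rangle|0\rangle$ *red* and $|u\rangle|1\rangle$ *blue*, and complete these to an orthonormal basis of the register with six *grey* vectors. Then
$$
\langle\text{blue}|\,a(\sigma^\alpha)\,|\text{red}\rangle=\sigma^\alpha. \tag{5}
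$$

### Many sites

Fix an integer $\ell$ with $k\le\ell\le k^2$, and take $8\ell$ sites. For a set $T$ of $k$ sites, let $a_T(\sigma^{\alpha_1}\otimes\cdots\otimes\sigma^{\alpha_k})$ act as $a(\sigma^{\alpha_i})$ on the $i$th site of $T$, and as the identity outside $T$. Extend $a_T$ linearly. For a family $\mathcal T$ of $k$-sets, put
$$
A(x)=\sum_{T\in\mathcal T}a_T(x).
$$
These operators all commute, and $\|A\|\le4^k|\mathcal T|$.

Basis states of the registers are words of length $8\ell$ in eight letters. Call a word $y$ *admissible* if it has $j+k$ red and $j$ blue letters, for some integer $j$ with $\ell\le j\le\ell+\ell/k$. Call an admissible word $y$ *isolated* if both of the following hold:

- Exactly one member $T_y$ of $\mathcal T$ is entirely red in $y$.
- In the word $y^*$ obtained by repainting $T_y$ blue, no other member of $\mathcal T$ is entirely blue.

The second condition allows $y$ to be recovered from $y^*$, so the words $y^*$ are distinct.

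Let $y$ and $z$ be isolated, and consider the operator $\langle z^*|a_T(x)|y\rangle$ on the data qubits. It vanishes unless $y$ and $z^*$ agree outside $T$. The number of blue letters minus the number of red letters is $-k$ in $y$ and $+k$ in $z^*$. Each site can raise this quantity by at most two, so all $k$ sites of $T$ must turn from red to blue. For $T\in\mathcal T$, isolation then forces $T=T_y=T_z$ and $y=z$. By Eq. (5),
$$
\langle z^*|A(x)|y\rangle=\delta_{yz}\,x_{T_y}, \tag{6}
$$
where $x_{T_y}$ means $x$ acting on the data qubits of $T_y$.

Let $\pi_y$ be a permutation of the data qubits which carries the first $k$, in order, to $T_y$. For a state $|\psi\rangle$ of all the data qubits and an isolated word $y$, define
$$
E_-|\psi\rangle|y\rangle=\pi_y|\psi\rangle\otimes|y\rangle,\qquad
E_+|\psi\rangle|y\rangle=\pi_y|\psi\rangle\otimes|y^*\rangle.
$$
These are isometries with orthogonal ranges, and Eq. (6) gives Eq. (4). The density is the fraction of words which are isolated.

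### Choosing the family

How large can this fraction be? Write $K_j=\binom{j+k}{k}$. In the admissible range,
$$
1\le K_j/K_\ell\le(j/\ell)^k\le(1+1/k)^k<3.
$$
Include each $k$-set in $\mathcal T$ independently with probability $p=1/(12K_\ell)$.

An admissible word has $K_j$ candidates for $T_y$. A candidate succeeds exactly when it is included and $2K_j-2$ other sets are excluded. These events are disjoint, so the word is isolated with probability
$$
K_j\,p\,(1-p)^{2K_j-2}\ge\tfrac1{12}(1-6K_\ell\,p)=\tfrac1{24}.
$$

Next we count admissible words. The red, blue and grey counts $(n_1,n_2,n_3)=(j+k,\,j,\,8\ell-2j-k)$ are positive and at most $(3\ell,2\ell,6\ell)$. They differ from their means $(\mu_1,\mu_2,\mu_3)=(\ell,\ell,6\ell)$ by at most $(2k,k,3k)$. Hence
$$
\sum_i n_i\ln\frac{n_i}{\mu_i}\le\sum_i\frac{(n_i-\mu_i)^2}{\mu_i}\le\frac{7k^2}{\ell}.
$$
By Stirling's inequalities, the fraction of words with these counts is at least
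$$
\frac{e^{-1/4}}{2\pi}\sqrt{\frac{8\ell}{n_1n_2n_3}}\;e^{-7k^2/\ell}\ge\frac{e^{-7k^2/\ell}}{20\,\ell}.
$$
There are at least $\ell/k$ values of $j$, so the expected density is at least
$$
\gamma_0=\frac{e^{-7k^2/\ell}}{480\,k}.
$$

Since the density is at most one, it is at least $\gamma_0/2$ with probability at least $\gamma_0/2$. Also $\mathbb E|\mathcal T|=p\binom{8\ell}{k}\le8^k/12$, so $|\mathcal T|>8^k/\gamma_0$ with probability at most $\gamma_0/12$. Some family therefore has density at least $\gamma_0/2$ and size at most $8^k/\gamma_0$. After rounding $N$, we have a dilation of density $1/b$ with
$$
\nu=32\ell,\qquad b\le1920\,k\,e^{7k^2/\ell},\qquad\|A\|\le e^{O(k)}. \tag{7}
$$

### Reaching constant density

For $\ell=k^2$, Eq. (7) gives $b=O(k)$. If $b>8$, we improve it as follows. Let $\mathcal B$ be the orthogonal complement of the two ranges of $E_\pm$. Take the tensor product of $m=b/2$ copies of the $\nu$-qubit space, and set
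$$
A'(x)=\sum_{r=1}^m A^{(r)}(x),
$$
where $A^{(r)}$ acts on the $r$th factor. These operators again commute.

Let $E_{\pm,r}$ act as $E_\pm$ in the $r$th factor and as the inclusion of $\mathcal B$ in every other factor. These $2m$ isometries have mutually orthogonal ranges.

If $r\ne r'$, the ranges of $E_{-,r}$ and $E_{+,r'}$ are orthogonal in *two* factors. Each term of $A'(x)$ acts on only one factor, so $E_{+,r'}^\dagger A'(x)E_{-,r}=0$. If $r=r'$, only the term $A^{(r)}(x)$ survives, and it gives $x\otimes\mathbf 1$.

Combining the $E_{\pm,r}$ over $r$ therefore gives a dilation of density
$$
\frac mb\Big(1-\frac2b\Big)^{m-1}=\frac12\Big(1-\frac1m\Big)^{m-1}\ge\frac1{2e}>\frac18.
$$
The number of qubits grows by a factor $m=O(k)$, and the norm by at most that factor. After rounding, we have a dilation with
$$
\nu=O(k^3),\qquad b\le8,\qquad\|A\|\le e^{O(k)}. \tag{8}
$$

## IV. Protocol for One Subsystem

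Given a dilation of density $1/b$, we now cover all observables of $k$ qubits among $n=\nu+2k$, using $4b+1$ settings.

Put $J=4^kb$. Since $2^\nu=bdN$, the $n$-qubit space factorizes as $\mathbb C^d\otimes\mathbb C^J\otimes\mathbb C^N$, with the subsystem as the first factor. For $e\in\mathbb Z_J$, let $Q_e=|e\rangle\langle e|\otimes\mathbf 1_N$. We call the range of $\mathbf 1\otimes Q_e$ *cell* $e$. Each cell is a copy of $\mathbb C^d\otimes\mathbb C^N$.

**Step 1:** Assign a different label $c(P)\in\mathbb Z_J$ to each $k$-qubit Pauli string $P$. The operators $P\otimes Q_{c(P)}$ have orthogonal supports. Measure in a common eigenbasis.

**Step 2:** For signs $\alpha,\beta=\pm1$, let $U_{\alpha\beta}$ equal $\alpha$ on the range of $E_-$, $\beta$ on the range of $E_+$, and $1$ on the remainder of the dilation space. Comparing blocks and using Eq. (4),
$$
\frac14\sum_{\alpha,\beta}\alpha\beta\,U_{\alpha\beta}A(x)U_{\alpha\beta}
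=E_+(x\otimes\mathbf 1)E_-^\dagger+E_-(x\otimes\mathbf 1)E_+^\dagger. \tag{9}
$$

For each $e$, identify the dilation space unitarily with the sum of the $b$ cells $e,\dots,e+b-1$. Choose the identification so that $(E_-+E_+)v/\sqrt2$ becomes $v$ in cell $e$, and $(E_--E_+)v/\sqrt2$ becomes $v$ in cell $e+1$. Let $A_e^{\alpha\beta}(x)$ be the image of $U_{\alpha\beta}A(x)U_{\alpha\beta}$, extended by zero to the other cells. Then Eq. (9) reads
$$
\frac14\sum_{\alpha,\beta}\alpha\beta\,A_e^{\alpha\beta}(x)=x\otimes(Q_e-Q_{e+1}). \tag{10}
$$

Fix $\alpha,\beta$ and a residue $r$ modulo $b$. The operators $A_e^{\alpha\beta}(x)$ with $e\equiv r$ all commute. For equal $e$ this holds by the definition of a dilation, and for different $e$ they occupy disjoint sets of cells. Measure in a common eigenbasis for each of the $4b$ choices of $(r,\alpha,\beta)$.

**Step 3:** To reconstruct a Pauli string $P$, let $w_e\in\{0,\dots,J-1\}$ be the residue of $e-c(P)$ modulo $J$. Then $w_e-w_{e-1}=1-J\delta_{e,c(P)}$, and so
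$$
P\otimes\mathbf 1=J\,P\otimes Q_{c(P)}+\sum_{e\in\mathbb Z_J}w_e\,P\otimes(Q_e-Q_{e+1}). \tag{11}
$$
The first term is covered by Step 1. The sum is covered by Step 2, through Eq. (10). Because Eq. (11) is an operator identity, it holds whatever the state of the other qubits.

Any further qubits can be measured in the computational basis and ignored. Equation (8) now gives $s(n,k)\le33$ for $n\ge Ck^3$.

For general $n\ge34k$, use Eq. (7) with $\ell=\min(k^2,\lfloor n/34\rfloor)$. Then $32\ell+2k\le n$ and $k^2/\ell\le1+68k^2/n$, which gives the first bound in Eq. (1). For $n<34k$, that bound follows from $s(n,k)\le3^k$. This proves Result 1. In particular,
$$
O(k)\text{ settings determine }k\text{ qubits within a block of }34k^2. \tag{12}
$$

## V. Protocols for Overlapping Subsystems

The qubits which assist a measurement need no preparation. They can therefore belong to other subsystems of interest.

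### Bounded overlap

Let $\mathcal S$ be a family as in Result 2(a), so that $|\mathcal S|\le n\Delta/k$. Each member meets at most $k(\Delta-1)$ others. Greedy coloring divides $\mathcal S$ into at most $k\Delta$ classes of pairwise disjoint sets.

Cut each class into as few batches as possible, each with at most $h=\lfloor n/(34k^2)\rfloor$ sets. Since $h\ge n/(68k^2)$, the number of batches is at most
$$
k\Delta+|\mathcal S|/h\le69\,k\Delta.
$$
The sets in a batch can be enlarged to disjoint blocks of $34k^2$ qubits, on which we run the protocol of Eq. (12) in parallel. The total is $O(k^2\Delta)$ settings, proving Result 2(a).

For a chain, take segments of length $2k$ starting at every $k$th site, together with the final segment of that length. They contain every segment of length $k$, and have $\Delta\le3$. Thus $O(k^2)$ settings determine all length-$k$ segments when $n\ge136k^2$. Doubling side lengths gives the same scaling for all cubes of $k$ sites in a large cubic lattice of fixed dimension.

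### All subsystems of qudits

Now let $q=2^t$. By Eq. (12), one *target* qudit can be determined with $m=O(t)$ settings, assisted by $O(t)$ other qudits. Write the corresponding decomposition as
$$
x\otimes\mathbf 1=\sum_{j=0}^{m-1}O_j(x),
$$
and pad it with zeros so that $m$ is a power of two.

Borrow a further register $\mathbb C^m$. The target and its $g=O(t)$ assistants, including this register, form a *block*. Let $|\hat f\rangle$, for $0\le f<m$, be the Fourier basis of the register, and define
$$
W_\theta=\sum_f e^{if\theta}|\hat f\rangle\langle\hat f|,\qquad
B_\theta(x)=\sum_j O_j(x)\otimes W_\theta|j\rangle\langle j|W_\theta^\dagger.
$$
For fixed $\theta$ the operators $B_\theta(x)$ commute, so each angle specifies one setting of the block. Expanding in $\theta$ and using $|\langle\hat f|j\rangle|^2=1/m$, we find
$$
B_\theta(x)=\sum_{|r|<m}e^{ir\theta}B^{(r)}(x),\qquad B^{(0)}(x)=\frac1m\,x\otimes\mathbf 1. \tag{13}
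$$

This continuous family lets us adapt the generic-direction argument of [4]. Take any number of disjoint blocks, and use $(2m-1)^k$ settings. In setting $\mu$, measure block $v$ at an independent, uniformly random angle $\theta_{\mu v}$.

For a given set of $k$ blocks, form the square matrix with entries $\exp(i\sum_v r_v\theta_{\mu v})$. Its rows are indexed by $\mu$, and its columns by vectors $\mathbf r$ with $|r_v|<m$. Distinct characters are linearly independent, so its determinant is a nonzero trigonometric polynomial in the angles. With probability one, the matrix is invertible for every set of $k$ blocks at once.

For each such set there are then coefficients $\lambda_\mu$ which select $\mathbf r=0$. By Eq. (13),
$$
\sum_\mu\lambda_\mu\bigotimes_v B_{\theta_{\mu v}}(x_v)=m^{-k}\,x_1\otimes\cdots\otimes x_k\otimes\mathbf 1.
$$
Taking Hermitian parts, we may assume the $\lambda_\mu$ are real. So these settings determine every $k$-body marginal of the targets.

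It remains to choose the targets. Put $L=2(g+1)k$ and suppose $n\ge L$. Divide the qudits into $L$ groups of size at most $2n/L$. Any $k$ groups contain at most $n/(g+1)$ qudits, leaving enough to give each of them $g$ private assistants. Every $k$-qudit subsystem lies in some union of $k$ groups. Running through all these unions takes at most
$$
\binom Lk(2m-1)^k\le\big(4e(g+1)m\big)^k\le(Ct^2)^k
$$
settings, proving Result 2(b).

## VI. Protocols for Arbitrary Observables

The tensor rank $R(V)$ is the least number of rank-one complex matrices whose complex span contains $V$. Equivalently, it is the rank of the bilinear map $(O,\psi)\mapsto O\psi$ on the complex span of $V$ [14]. A setting supplies $D$ rank-one projectors, which gives the lower bound in Eq. (2).

The upper bound takes more work, because the matrices in a rank decomposition need be neither Hermitian nor orthogonal.

Write $D=2h$. Call a family of $h\times h$ matrices *thin* if it lies in the span of $O(h)$ fixed rank-one matrices. Equivalently, its members are sums of $O(1)$ terms $X\Lambda Y$, where the $h\times h$ matrices $X,Y$ are fixed and only the diagonal matrices $\Lambda$ vary. Thinness is preserved by adjoints, sums of boundedly many families, and multiplication by fixed matrices.

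Call a family of Hermitian $D\times D$ matrices *cheap* if $O(1)$ settings cover it. Cheapness is preserved by sums of boundedly many families and by conjugation with a fixed unitary. We use these operations only a bounded number of times, so all constants are absolute.

Divide an optimal spanning set for $V$ into $\lceil R(V)/D\rceil$ groups of at most $D$ matrices. Each element of $V$ is a sum of Hermitian parts of matrices in the spans of these groups. The Hermitian parts from one group have the form
$$
\begin{pmatrix}0&y_0\\y_0^\dagger&0\end{pmatrix}+\big(y_1\oplus(-y_1)\big)+\big(y_2\oplus y_2\big), \tag{14}
$$
where $y_0,y_1,y_2$ range over thin families and $y_1,y_2$ are Hermitian. It suffices to show that each of the three terms is cheap.

We will use the standard fact that every square matrix is a real multiple of a sum of two unitaries. To see this, rescale its singular values into $[0,1]$ and write each as $(e^{i\phi}+e^{-i\phi})/2$.

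**Step 1:** In each term $X\Lambda Y$ of $y_0$, expand $X$ and $Y$ into unitaries, and split $\Lambda$ into real and imaginary parts. This expresses $y_0$ as a sum of $O(1)$ terms $U\Lambda W$, with $U,W$ fixed unitaries and $\Lambda$ real. For each such term,
$$
\begin{pmatrix}0&U\Lambda W\\W^\dagger\Lambda U^\dagger&0\end{pmatrix}
=(U\oplus W^\dagger)\,(\sigma^x\otimes\Lambda)\,(U\oplus W^\dagger)^\dagger.
$$
These matrices commute as $\Lambda$ varies. So the first term of Eq. (14) is cheap.

**Step 2:** If $y$ is thin and Hermitian, Step 1 shows that $\sigma^x\otimes y$ is cheap. A Hadamard rotation turns it into $y\oplus(-y)$, which handles the second term.

For a fixed unitary $U$, it follows that $UyU^\dagger\oplus(-y)$ and $(-y)\oplus UyU^\dagger$ are cheap. Hence so is their sum,
$$
(UyU^\dagger-y)\oplus(UyU^\dagger-y). \tag{15}
$$

**Step 3:** For the third term, it suffices to treat the Hermitian part of one family $X\Lambda Y$. Fix a diagonal unitary $Z$ with distinct entries $z_i$. Write
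$$
YX=\Gamma_0+[Z,\Gamma],
$$
where $\Gamma_0$ is the diagonal part of $YX$, and $\Gamma_{ij}=(YX)_{ij}/(z_i-z_j)$ for $i\ne j$, with $\Gamma_{ii}=0$. This is the classical way of writing a matrix with zero diagonal as a commutator. Since $\Lambda$ commutes with $Z$,
$$
X\Lambda Y=\Lambda\Gamma_0+[Z,\Lambda\Gamma]+[X,\Lambda Y].
$$

Expand $X$ into two unitaries. Every commutator then has the form
$$
[U,\tau]=U(\tau U)U^\dagger-\tau U,
$$
with $U$ a fixed unitary and $\tau$ thin. Its Hermitian part is $UyU^\dagger-y$, where $y$ is the Hermitian part of $\tau U$, so Eq. (15) applies. The remaining term $\Lambda\Gamma_0$ is diagonal, and the computational basis covers its contribution. This proves Result 3.

### Marginals and matrix multiplication

Regard a vector in $\mathbb C^d\otimes\mathbb C^N$ as a $d\times N$ matrix. Then $x\otimes\mathbf 1$ acts by multiplying it on the left by $x$. The tensor of a marginal is therefore the matrix multiplication tensor $\langle d,d,N\rangle$, whose rank is at least $dN$. Result 3 gives
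$$
s(n,k)=\Theta\!\left(2^{-n}\,R\big(\langle2^k,2^k,2^{n-k}\rangle\big)\right). \tag{16}
$$

The rectangular exponent is defined by $R(\langle d,d,\lceil d^\kappa\rceil\rangle)=d^{\,\omega(1,1,\kappa)+o(1)}$, and $\omega=\omega(1,1,1)$. For fixed $\kappa$ and $n=(1+\kappa)k$, Eq. (16) becomes
$$
s(n,k)=2^{(\omega(1,1,\kappa)-1-\kappa)k+o(k)}.
$$
In particular, $s(2k,k)=2^{(\omega-2)k+o(k)}$.

Lotti and Romani showed that $\omega(1,1,\kappa)-1-\kappa$ tends to zero as $\kappa$ grows [15]. Recent work gives $\omega(1,1,\kappa)\le1+\kappa+1/(4\kappa)$ for $\kappa\ge1/2$ [16–18]. So half of a $2k$-qubit system can be determined with $2^{k/4+o(k)}$ settings. These bounds leave a factor $2^{o(k)}$ uncontrolled, and so they do not imply Results 1 and 2(a).

Matching lower bounds on the exponents have been announced [19]. We have not checked them, and none of Results 1–3 depends on them. Submultiplicativity of rank gives $R(\langle d,d,d^\kappa\rangle)\ge d^{\,\omega(1,1,\kappa)}$. Therefore, *if* $\omega(1,1,\kappa)=1+\kappa+1/(4\kappa)$ for $\kappa\ge1/2$, then
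$$
s(n,k)\ge2^{k^2/(4(n-k))}\qquad(n\ge3k/2). \tag{17}
$$
In that case the exponent $k^2/n$ in Eq. (1) is optimal up to a constant, and polynomially many settings suffice exactly when $n=\Omega(k^2/\log k)$.

## VII. Experimental Prospects

These protocols establish what is possible in principle, and are far from practical. With our unoptimized constants, Eq. (7) at $\ell=k^2$ guarantees at most $8.5\times10^6\,k$ settings. This first falls below $2^k+1$ at $k=28$, on a block of about 25,000 qubits. We have not shown that the bases have small circuits, and we give no bound on the statistical errors for Results 2(b) and 3.

The saving also concerns settings rather than repetitions. An apparatus which can reset qubits, or supply fresh ones, can already manage with one setting [8,9]. Our results show that, at the price of a constant factor in settings and a polynomial number of extra qubits, nothing needs to be known about those qubits. They play a role like that of borrowed qubits in circuit synthesis [20], or of full memory in catalytic computation [21].

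## VIII. Summary and Discussion

A subsystem can be determined with far fewer settings when its unknown surroundings take part in the measurement. A constant number suffices for one marginal, and a polynomial number for all segments of a chain. In general, counting settings is the same problem as computing tensor rank, up to a constant factor.

Several questions remain. For large $n$, the minimum of $s(n,k)$ lies between 3 and 33, and it would be interesting to find it. We reach a constant number of settings with $O(k^3)$ qubits, whereas Eq. (17) would demand only $\Omega(k^2)$.

For *all* $k$-body marginals of $n\gg k$ *qubits*, we have not improved on $3^k$, since Result 2(b) gains only at large local dimension. Result 3 does reduce that problem to a classical one. Up to a constant factor, the optimal number of settings is $2^{-n}$ times the number of bilinear multiplications needed to apply an arbitrary $k$-local Hamiltonian to a state vector.

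## Appendix: Counting the Repetitions

Equations (10) and (11) write each Pauli string as a sum of $4b+1$ observables, one for each setting. The first has norm $J$. Each of the others is a direct sum of operators $\pm\frac14w_eA_e^{\alpha\beta}(P)$, and so has norm at most $J\|A\|/4$. By Eq. (7) or Eq. (8), the norms add up to at most
$$
B=J(1+b\|A\|)=e^{O(k)}.
$$

Run each setting once, on independent copies of the state, and add the observed eigenvalues. The result lies in $[-B,B]$ and has mean $\operatorname{tr}\big((P\otimes\mathbf 1)\rho\big)$. By Hoeffding's inequality, the average of $M$ such rounds has error greater than $\varepsilon$ with probability at most $2\exp(-M\varepsilon^2/2B^2)$.

A family $\mathcal S$ of subsystems involves at most $4^k|\mathcal S|$ Pauli strings. By a union bound, all their estimates are within $\varepsilon$, with probability at least $1-\delta$, when
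$$
M\ge\frac{2B^2}{\varepsilon^2}\,\ln\frac{2\cdot4^k|\mathcal S|}{\delta}.
$$
Thus $e^{O(k)}\varepsilon^{-2}\log(2|\mathcal S|/\delta)$ repetitions of each setting suffice for Results 1 and 2(a).

## References

[1] J. Cotler and F. Wilczek, *Quantum overlapping tomography*, Phys. Rev. Lett. **124**, 100401 (2020).

[2] X. Bonet-Monroig, R. Babbush and T. E. O'Brien, Phys. Rev. X **10**, 031064 (2020).

[3] B. G. M. Araújo, M. M. Taddei, D. Cavalcanti and A. Acín, *Local quantum overlapping tomography*, Phys. Rev. A **106**, 062441 (2022).

[4] K. Hansenne et al., *Optimal overlapping tomography*, arXiv:2408.05730.

[5] H. Wang et al., *Experimental high-dimensional quantum overlapping tomography*, arXiv:2608.15795.

[6] W. K. Wootters and B. D. Fields, Ann. Phys. **191**, 363 (1989).

[7] D. Goyeneche et al., Phys. Rev. Lett. **115**, 090401 (2015).

[8] A. E. Allahverdyan, R. Balian and Th. M. Nieuwenhuizen, Phys. Rev. Lett. **92**, 120402 (2004).

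[9] Z. Jiang, A. Kalev, W. Mruczkiewicz and H. Neven, Quantum **4**, 276 (2020).

[10] Y. Huang, M. Yang and D. L. Zhou, *Minimal projective measurement settings for estimating multiple observables*, arXiv:2610.36525.

[11] D. Coppersmith, SIAM J. Comput. **11**, 467 (1982).

[12] K. Lee, *Optimal bilinear complexity for thin rectangular matrix multiplication*, arXiv:2612.07975.

[13] L. G. Valiant and V. V. Vazirani, Theor. Comput. Sci. **47**, 85 (1986).

[14] P. Bürgisser, M. Clausen and M. A. Shokrollahi, *Algebraic Complexity Theory* (Springer, 1997), Chs. 14–15.

[15] G. Lotti and F. Romani, Theor. Comput. Sci. **23**, 171 (1983).

[16] OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint (2026).

[17] P. Uznański, *Rectangular matrix multiplication from polynomial products*, arXiv:2610.10494.

[18] A. Amanov, M. van den Berg and J. Zuiddam, *Multiplying matrices via polynomials: exposition and barriers*, arXiv:2610.30054, Theorem 1.2.

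[19] OpenAI, *The matrix multiplication exponent is nine fourths*, preprint (2026); V. Vassilevska Williams, *The exponents for rectangular matrix multiplication are also tight*, preprint (2026); both as cited in [12].

[20] A. Barenco et al., Phys. Rev. A **52**, 3457 (1995).

[21] H. Buhrman, R. Cleve, M. Koucký, B. Loff and F. Speelman, *Computing with a full memory: catalytic space*, STOC 2014.
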